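# Joint Sparse Recovery at Any Rank by Lattice Reduction: Rational Matrices, Generic Amplitudes and High-Precision Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Joint sparse recovery (JSR) seeks a matrix with at most $s$ nonzero rows from linear measurements of its columns. Hard thresholding solves this problem under the restricted isometry property, and MUSIC solves it when the signal has full rank $s$. We show that neither assumption is needed if the sensing matrix is rational or cyclotomic, the nonzero amplitudes are randomly perturbed, and the data are accurate to polynomially many bits, which means exponentially small noise. In this setting, a lattice reduction algorithm finds a sparsest solution in polynomial time with high probability, for every matrix and every support. If every $s+1$ columns are independent, it finds the true support. Thus $s+1$ measurements suffice even for a single vector. For integer matrices with $s+1$ rows and entries bounded by $h$, and for $p\le s$ independently perturbed vectors, $O((s^2/p)\log(sh))$ bits of precision suffice. When $h\ge s\ge 20p$, no decoder can handle all such matrices with a smaller order of precision. We give applications to sign matrices, Fourier matrices, fixed signals and unknown sensing matrices.

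**INDEX TERMS** Joint sparse recovery, global minimizer, rank defect, MUSIC, lattice reduction.

## I. INTRODUCTION

In the single measurement vector problem, a vector $x$ with at most $s$ nonzero entries is observed through an $m\times n$ matrix $A$. Given the observation $y$, one would like to solve
$$
\min \tfrac12\|Ax-y\|_2^2\quad\text{s.t.}\quad \|x\|_0\le s. \tag{1}
$$
In joint sparse recovery (JSR), $p$ vectors with a common support form the columns of a matrix $X$. Write $\|X\|_{2,0}$ for the number of nonzero rows of $X$. The corresponding problem is
$$
\min \tfrac12\|AX-Y\|_F^2\quad\text{s.t.}\quad \|X\|_{2,0}\le s. \tag{2}
$$
When a noise bound $\eta$ is available, one may instead ask for a sparsest solution:
$$
\min \|X\|_{2,0}\quad\text{s.t.}\quad \|AX-Y\|_F\le\eta. \tag{3}
$$

These problems are NP-hard [2]. Accordingly, the Armijo-type hard thresholding algorithm of Pan and Zhu [1] is designed to reach a local minimizer of (2). It is guaranteed to recover the signal under a sufficiently strong restricted isometry property (RIP), as are related greedy methods [4]. Random matrices have the RIP when $m$ is of order $s\log(n/s)$ [3]. Conditional worst-case lower bounds for poorly conditioned matrices are given in [5].

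Far fewer measurements determine the solution. Call $A$ *$k$-regular* if every set of at most $k$ columns is linearly independent. For an $(s+1)$-regular matrix, almost every $s$-row-sparse signal is the unique sparsest solution of $AX=Y$; see [7]. So $m=s+1$ suffices in principle. This is the minimum, because any $m$ independent columns fit the data exactly. If $X$ has rank $s$, the MUSIC algorithm attains this minimum in polynomial time [6], [7].

The difficult case is $\operatorname{rank}X=r<s$. The exact search in [7] examines $\binom n{s-r}$ sets. Subspace-augmented MUSIC [8] and signal space matching pursuit [9] are efficient under isometry conditions. For Gaussian matrices, rank reduces the logarithmic factor needed by rank-aware pursuits [10], and message passing approaches $m\approx s$ as $p$ grows [11]. For one vector, $s+o(n)$ measurements suffice with specially designed matrices and a known signal distribution [12], [13]. For arbitrary matrices, prediction guarantees are known when the support is random [14]. Lattice reduction can recover a signal from a single random measurement, but its entries must come from a known discrete set [15], [16]. We know of no earlier polynomial-time method that recovers continuous amplitudes at rank one from an arbitrary $(s+1)$-regular rational matrix.

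In this paper we give such a method. It rests on the observation that, for an integer matrix, the relevant rank of the signal is its rank over $\mathbb Q$. Suppose that $y=\sqrt2\,a_1+\pi a_2$, where $a_1,a_2$ are integer columns. An integer vector is orthogonal to $y$ only if it is orthogonal to both $a_1$ and $a_2$. One measurement vector therefore determines the entire signal subspace, which is what MUSIC needs. We prove the following finite-precision results.

1. On every input, the algorithm runs in polynomial time and either rejects or returns a global minimizer of (3) (Theorem 1).
2. Let the matrix be rational or cyclotomic, and let the nonzero amplitudes be randomly perturbed. If the noise is below an explicit exponentially small level, the algorithm succeeds with high probability, simultaneously for all supports and all matrices with a given number of rows and a given bound on the entries. If the active columns have rank $s$, or if there is no noise, it also solves (2) globally. If $A$ is $(s+1)$-regular, it finds the true support (Theorems 2 and 3).
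3. For integer matrices with $s+1$ rows and entries bounded by $h$, where $h\ge s\ge20p$, the required number of bits is optimal up to a constant factor among bounds independent of $n$ (Theorem 4).

The ingredients have a history. Metzner and Kapturowski [17] decode interleaved codes over finite fields when the error rows are independent over the field of the code; our starting observation is the real analogue. Finding integer relations by lattice reduction goes back to [18], [19]. Nguyen and Stern [20] use short orthogonal vectors to reveal a hidden lattice. Generic amplitudes are exploited with sparse binary matrices in [21]. Our contribution is the resulting guarantee for sparse recovery with arbitrary rational or cyclotomic matrices, together with its optimality certificate and precision bounds.

Section II describes and analyzes the algorithm. Section III applies it to four sensing models. Section IV concludes.

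## II. ALGORITHM AND RECOVERY

Logarithms are to base 2, and $1\le s\le m$. We write $a_i$ for the $i$th column of $A$, $A_T$ for the columns indexed by $T$, $X_{(i)}$ for the $i$th row of $X$, and $X_T$ for the rows indexed by $T$. Matrices may be complex. The symbol $\top$ denotes transposition without conjugation.

To treat integer and Fourier matrices together, fix $q\ge1$ and put $\omega=\exp(2\pi\sqrt{-1}/q)$ and $K=\mathbb Q(\omega)$. The integer case is $q=1$.

**Definition 1:** The *length* $\lambda(z)$ of $z\in\mathbb Z[\omega]$ is the least value of $\sum_k|z_k|$ over all representations $z=\sum_{k=0}^{q-1}z_k\omega^k$ with integer $z_k$. For an integer $h\ge1$, a matrix has *height at most $h$* if each entry is given by such a representation with $\sum_k|z_k|\le h$.

Any matrix over $K$ takes this form after its denominators are cleared. The unnormalized Fourier matrix has $q=n$ and $h=1$. The cosine matrix with entries $2\cos(\pi(2j+1)k/(2n))$ has $q=4n$ and $h=2$.

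Length is subadditive and submultiplicative. A nonzero $z\in\mathbb Z[\omega]$ has at most $q$ conjugates, each of modulus at most $\lambda(z)$, and their product is a nonzero integer. Hence
$$
|z|\ge\lambda(z)^{1-q}\qquad(z\ne0). \tag{4}
$$

We use the constants
$$
D=mq,\qquad H=(s+1)!\,h^s,\qquad M=9\cdot2^D hH. \tag{5}
$$
Thus $\log M=O(mq+s\log(2sh))$, independently of $n$.

For $c=(c_{ik})\in\mathbb Z^D$, define $v(c)\in\mathbb Z[\omega]^m$ by $v(c)_i=\sum_{k=0}^{q-1}c_{ik}\omega^k$. Note that $\|v(c)\|_2\le\|c\|_1$. For an index set $T$, let
$$
\mathcal N_T=\{v\in K^m: v^\top A_T=0\}.
$$
A column of $A$ lies in $\operatorname{range}(A_T)$ if and only if every vector of $\mathcal N_T$ annihilates it. We call $T$ *feasible* if $|T|\le s$ and $\|A_TZ-Y\|_F\le\eta$ for some $Z$.

We use the Lenstra–Lenstra–Lovász (LLL) theorem [18] in the following form. Given $D$ independent rational vectors, one can compute in polynomial time a basis $b_1,\dots,b_D$ of the lattice they generate whose Gram–Schmidt vectors $b_1^*,\dots,b_D^*$ satisfy
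$$
\|b_j\|_2\le2^{(k-1)/2}\|b_k^*\|_2\qquad(1\le j\le k\le D). \tag{6}
$$

### A. ALGORITHM

The input consists of a matrix $A$ of height at most $h$, a data matrix $Y$, the sparsity bound $s$, and a rational tolerance $\eta>0$. The real and imaginary parts of $Y$ are rational. Any rounding of the data is counted as noise.

**Algorithm 1 Lattice MUSIC**

- **Step 1.** Compute a $D\times p$ matrix $\widehat Y$ with rational real and imaginary parts such that
$$
\|\widehat Y_{(i,k)}-\omega^kY_{(i)}\|_2\le\eta\qquad(1\le i\le m,\ 0\le k<q).
$$
For $q=1$, take $\widehat Y=Y$.
- **Step 2.** Identify $\mathbb C^p$ with $\mathbb R^{2p}$ and apply LLL to the lattice of vectors
$$
\ell(c)=\big(c,\ \eta^{-1}c^\top\widehat Y\big),\qquad c\in\mathbb Z^D.
$$
Write the resulting basis as $b_j=\ell(c_j)$.
- **Step 3.** Let $\kappa$ be the largest index with $\|b_\kappa^*\|_2\le3H$, or $0$ if there is none. Set $v_j=v(c_j)$ and $\mathcal N=\operatorname{span}_K\{v_1,\dots,v_\kappa\}$.
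- **Step 4.** Compute
$$
\Gamma=\{i: v_j^\top a_i=0\text{ for all }j\le\kappa\}.
$$
Choose $\widehat T\subseteq\Gamma$ indexing a maximal independent set of columns.
- **Step 5.** Let $\widehat X$ be the least squares solution supported on $\widehat T$. If $|\widehat T|\le s$ and $\|A\widehat X-Y\|_F\le\eta$, return $\widehat X$. Otherwise reject.

**Remark 1:** Three features of the algorithm should be noted.

- Classical MUSIC tests each column against all vectors orthogonal to the data. Under a rank defect, some of these vectors fail to annihilate the active columns. Step 3 keeps only relations with short integer coefficients.
- Steps 1–3 depend on $A$ only through $m$, $q$ and $h$.
- Steps 4 and 5 use exact arithmetic, so the sensing matrix must be known exactly.

Step 1 guarantees
$$
\|c^\top\widehat Y-v(c)^\top Y\|_2\le\eta\|c\|_1. \tag{7}
$$
The next lemma shows that Step 3 retains the relations of every feasible support.

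**Lemma 1:** If $T$ is feasible, then $\mathcal N_T\subseteq\mathcal N$.

**Proof:** Let $t=\operatorname{rank}A_T\le s$. Choose $t$ columns of $A_T$ and a set $I$ of $t$ rows that form a nonsingular submatrix. For each row $i\notin I$, consider the $(t+1)\times t$ submatrix on these columns and the rows $I\cup\{i\}$. Its signed $t\times t$ minors form a left null vector. Extended by zeros, this vector lies in $\mathcal N_T$, and its only nonzero entry outside $I$ is the $i$th. These $m-t$ vectors are therefore a basis of $\mathcal N_T$. For $t=0$ they are the unit vectors.

Each minor has length at most $t!\,h^t$. So each basis vector has the form $v=v(c)$ with
$$
\|c\|_1\le(t+1)!\,h^t\le H.
$$
Feasibility gives $\|v^\top Y\|_2\le\eta\|v\|_2\le\eta H$. By (7), $\|c^\top\widehat Y\|_2\le2\eta H$, and hence $\|\ell(c)\|_2\le\sqrt5H<3H$.

Expand $\ell(c)=\sum_jz_jb_j$ with integers $z_j$, and let $k$ be the last index with $z_k\ne0$. Then
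$$
\|b_k^*\|_2\le\|\ell(c)\|_2<3H,
$$
so $k\le\kappa$. Thus $v=\sum_{j\le\kappa}z_jv_j\in\mathcal N$. □

### B. ANALYSIS OF RECOVERY

We first show that the algorithm certifies its output. No signal model is needed for this.

**Theorem 1:** Algorithm 1 runs in time polynomial in $q$ and the bit length of its input. If it returns $\widehat X$, then:

(i) $\operatorname{range}(A_{\widehat T})\subseteq\operatorname{range}(A_T)$ for every feasible $T$;

(ii) $\widehat X$ is a global minimizer of (3);

(iii) if $|\widehat T|=s$ or $A\widehat X=Y$, then $\widehat X$ is a global minimizer of (2).

**Proof:** Step 1 needs polynomially many bits of $\omega$, and Steps 2 and 3 are polynomial by the LLL theorem. The remaining computations take place in the cyclotomic field of order $4q$. Representing each field element by its rational multiplication matrix reduces them to rational linear algebra of polynomial size. The comparison in Step 5 asks for the sign of a real field element. After clearing denominators, (4) with $4q$ in place of $q$ shows that polynomially many bits decide this sign.

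(i) The columns indexed by $\Gamma$ are annihilated by $\mathcal N$. By Lemma 1 they are annihilated by $\mathcal N_T$, so they lie in $\operatorname{range}(A_T)$.

(ii) Suppose that a matrix satisfying the constraint of (3) has fewer than $|\widehat T|$ nonzero rows. Since $|\widehat T|\le s$, its support is feasible. This contradicts (i), because $A_{\widehat T}$ has independent columns.

(iii) The case $A\widehat X=Y$ is immediate. Let $|\widehat T|=s$, and suppose that some $Z$ with support $T$, $|T|\le s$, has a smaller residual than $\widehat X$. Then $T$ is feasible. By (i) and a dimension count, $A_T$ and $A_{\widehat T}$ have the same range. But $\widehat X$ minimizes the residual over this range, a contradiction. □

We now give a condition on the amplitudes under which the algorithm does not reject.

**Definition 2:** For a nonempty set $S$, the *arithmetic margin* of $X_S$ is
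$$
\gamma(X_S)=\min\big\{\|u^\top X_S\|_2:\ 0\ne u\in\mathbb Z[\omega]^S,\ \lambda(u_i)\le M\text{ for all }i\big\}.
$$

This quantity takes the role that the smallest singular value has in MUSIC. It is positive whenever the rows of $X_S$ are independent over $K$. Since $K$ is countable, this holds for almost every $X_S$, even when $p=1$.

**Theorem 2:** Let $A$ have height at most $h$. Let $X$ vanish outside a set $S$ with $1\le|S|\le s$, and suppose that
$$
Y=AX+E,\qquad\|E\|_F\le\eta,\qquad\gamma(X_S)>M\eta. \tag{8}
$$
Then $\mathcal N=\mathcal N_S$, the algorithm does not reject, and $\operatorname{range}(A_{\widehat T})=\operatorname{range}(A_S)$. Consequently:

(i) $\widehat X$ is a global minimizer of (3), and also of (2) if $\operatorname{rank}A_S=s$ or $E=0$;

(ii) if the columns of $A_S$ are independent and no other column lies in their span, then
$$
\widehat T=S,\qquad\widehat X_S=X_S+A_S^\dagger E.
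$$

The hypothesis of (ii) holds whenever $A$ is $(s+1)$-regular.

**Proof:** The set $S$ is feasible, so $\mathcal N_S\subseteq\mathcal N$ by Lemma 1.

For the reverse inclusion, fix $j\le\kappa$ and put $B=3\cdot2^DH$. By (6), $\|b_j\|_2\le3\cdot2^{D/2}H$. Since $\sqrt D\le2^{D/2}$, we obtain
$$
\|c_j\|_1\le B,\qquad\|c_j^\top\widehat Y\|_2\le\eta B.
$$
Let $u=A_S^\top v_j$. Its entries lie in $\mathbb Z[\omega]$ and have length at most $hB\le M$. Moreover, by (7),
$$
\begin{aligned}
\|u^\top X_S\|_2&\le\|v_j^\top Y\|_2+\|v_j^\top E\|_2\\
&\le\|c_j^\top\widehat Y\|_2+2\eta\|c_j\|_1\le3\eta B\le M\eta.
\end{aligned}
$$
Condition (8) forces $u=0$, that is, $v_j\in\mathcal N_S$. Hence $\mathcal N=\mathcal N_S$.

It follows that $\Gamma$ indexes exactly the columns lying in $\operatorname{range}(A_S)$. So $A_{\widehat T}$ is a basis of this range, $|\widehat T|=\operatorname{rank}A_S\le s$, and the least squares residual is at most $\|E\|_F\le\eta$. The algorithm therefore returns $\widehat X$, and (i) follows from Theorem 1. Under the hypothesis of (ii), $\widehat T=\Gamma=S$ and $\widehat X_S=A_S^\dagger Y$. □

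### C. REQUIRED PRECISION

It remains to show that (8) typically holds with $\log(1/\eta)$ of polynomial size.

**Definition 3:** A random matrix $X_S$ is *$(\rho,r)$-spread above $\eta$* if
$$
\Pr\{\|u^\top X_S\|_2\le t\}\le(t/\rho)^r
$$
for all $t\ge\eta$ and all $u\in\mathbb C^S$ with $\|u\|_\infty\ge1$.

**Lemma 2:** Suppose that the entries in some $r\ge1$ columns of $X_S$ are independent real random variables. Suppose also that each of them either

(a) has a density bounded by $1/(2\rho)$, or

(b) is uniform on an arithmetic progression with $J\ge3\rho/\eta$ terms and step $3\rho/J$.

Then $X_S$ is $(\rho,r)$-spread above $\eta$, whatever its other columns are.

**Proof:** Choose $i$ with $|u_i|\ge1$. In the $r$ given columns, condition on all entries outside row $i$. The event $\|u^\top X_S\|_2\le t$ confines each of the $r$ remaining entries to an interval of length at most $2t$. In case (a), such an interval has probability at most $t/\rho$. In case (b), it has probability at most $2t/(3\rho)+1/J\le t/\rho$. Independence gives the claim. □

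Case (a) includes an arbitrary real matrix plus independent Gaussian perturbations of standard deviation $\rho$. Case (b) allows rational signals and exactly noiseless data.

**Theorem 3:** Let $1\le|S|\le s$, let $X_S$ be $(\rho,r)$-spread above $\eta$, and let $0<\delta<1$. Suppose that
$$
\log\frac\rho\eta\ \ge\ q\Big(1+\frac sr\Big)\log(3M)+\frac1r\log\frac1\delta. \tag{9}
$$
Then $\gamma(X_S)>M\eta$ with probability at least $1-\delta$. On this event, the conclusions of Theorem 2 hold simultaneously for every $m$-row matrix over $\mathbb Z[\omega]$ of height at most $h$, every placement of the nonzero rows, and every noise matrix with $\|E\|_F\le\eta$.

**Proof:** At most $(2M+1)^{qs}\le(3M)^{qs}$ vectors $u$ occur in Definition 2. By (4), each satisfies $\|M^{q-1}u\|_\infty\ge1$. Apply Definition 3 to $M^{q-1}u$ with $t=M^q\eta$. This gives
$$
\Pr\{\|u^\top X_S\|_2\le M\eta\}\le(M^q\eta/\rho)^r.
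$$
By the union bound and (9),
$$
\Pr\{\gamma(X_S)\le M\eta\}\le(3M)^{qs}(M^q\eta/\rho)^r\le\delta.
$$
The margin depends only on the amplitudes and on $m,q,s,h$, so the last assertion follows. □

We call $\log(\rho/\eta)$ the *precision*. The right side of (9) is polynomial in $m$, $q$, $\log h$ and $\log(1/\delta)$. The perturbation size $\rho$ enters the running time only through its logarithm, so it may itself be exponentially small.

For an integer matrix with $m=s+1$, with $r=p\le s$ and $\delta$ fixed, the required precision is
$$
O\Big(\frac{s^2}{p}\log(2sh)\Big). \tag{10}
$$
Additional measurement vectors thus reduce the precision needed for each of them. The next theorem shows that high precision is unavoidable at $m=s+1$, whatever the running time.

**Theorem 4:** Let $A$ be an integer matrix with $s+1$ rows and height at most $h$. Let $S_1,\dots,S_N$ be sets of size $s$ whose columns span $N$ distinct hyperplanes. Let $Z$ be uniform on $[-1,1]^{s\times p}$, and let $0<\eta\le1$. Suppose that a decoder has the following property for each $l$: with probability at least $1/2$ over $Z$, it returns $\operatorname{range}(A_{S_l})$ for every rational $Y$ with $\|Y-A_{S_l}Z\|_F\le\eta$. Then
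$$
\log\frac1\eta\ge\frac{\log N-1}{p}-(s+1)\log(sh+1)-\frac12\log p. \tag{11}
$$
If $h\ge s\ge20p$, there are such a matrix and such sets for which (11) implies
$$
\log\frac1\eta\ge\frac{s^2}{4p}\log h. \tag{12}
$$

**Proof:** Let $G_l$ be the set of amplitudes on which the decoder succeeds for $S_l$. It has volume at least $2^{sp-1}$. Let $O_l$ be the open $\eta$-neighborhood of $A_{S_l}G_l$. If two of these open sets met, their intersection would contain a rational point, at which the decoder would return two different hyperplanes. So they are disjoint. They all lie in a cube of side $2(sh+1)$ in dimension $(s+1)p$.

Let $\nu_l$ be a unit normal to the $l$th hyperplane. Then $O_l$ contains all matrices $A_{S_l}Z+\nu_le^\top$ with $Z\in G_l$ and $\|e\|_\infty<\eta/\sqrt p$. Since $\det(A_{S_l}^\top A_{S_l})$ is a positive integer,
$$
\operatorname{vol}(O_l)\ge\det(A_{S_l}^\top A_{S_l})^{p/2}\operatorname{vol}(G_l)\Big(\frac{2\eta}{\sqrt p}\Big)^p\ge2^{(s+1)p-1}\Big(\frac\eta{\sqrt p}\Big)^p.
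$$
Summing over $l$ gives $(N/2)(\eta/\sqrt p)^p\le(sh+1)^{(s+1)p}$, which is (11).

For (12), index the rows by $0,\dots,s$, with unit vectors $e_0,\dots,e_s$. Let $A$ consist of all columns
$$
e_k-he_{k-1}-\sum_{j=0}^{k-2}\beta_{kj}e_j,\qquad1\le k\le s,\quad\beta_{kj}\in\{0,\dots,h-1\}.
$$
Choose one column for each $k$. The chosen columns are independent, and their hyperplane has the normal $w$ given by
$$
w_0=1,\qquad w_k=hw_{k-1}+\sum_{j=0}^{k-2}\beta_{kj}w_j.
$$
Since $w_{j+1}\ge hw_j$, we have
$$
\sum_{j\le i}(h-1)w_j\le\sum_{j\le i}(w_{j+1}-w_j)<w_{i+1}.
$$
So the digits $\beta_{kj}$ are determined by $w$, starting from the largest $j$. Distinct choices therefore give distinct hyperplanes, and $N=h^{s(s-1)/2}$.

Now let $h\ge s\ge20p$. Then $sh+1\le h^3$ and $1+\frac12\log p\le2\log h$. Hence (11) yields
$$
\log\frac1\eta\ge\Big(\frac{s(s-1)}{2p}-3s-5\Big)\log h.
$$
Finally, $s(s-1)/2\ge0.475s^2$ and $3s+5\le4s\le s^2/(5p)$. This proves (12). □

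The amplitudes in Theorem 4 are $(1,p)$-spread, so (10) and (12) agree up to a constant factor. The matrix used for (12) has exponentially many columns. Optimality is therefore established among bounds that do not depend on $n$. A weaker lower bound for polynomial $n$ is given below.

## III. APPLICATIONS

The results of this section are consequences of Theorems 2–4; no numerical experiments are reported. The letter $C$ denotes a sufficiently large absolute constant.

### A. RANDOM SIGN MATRICES

**Corollary 1:** Let $A$ be an $(s+1)\times n$ matrix of independent uniform signs, where $s<n\le1.9^s$. Fix a support $S$ of size $s$ and any $p\ge1$. Let the entries of $X_S$ be independent real variables with densities bounded by $1/2$. If
$$
\|E\|_F\le\eta\le2^{-C(1+s/p)s\log s},
$$
then Algorithm 1 finds $S$ with probability tending to one as $s\to\infty$.

**Proof:** Tikhomirov [22] proved that a $k\times k$ random sign matrix is singular with probability $(1/2+o(1))^k$. By the union bound, all the matrices $A_{S\cup\{i\}}$ with $i\notin S$ are nonsingular with probability $1-o(1)$. Apply Lemma 2 and Theorem 3 with $q=h=\rho=1$, $r=p$ and $\delta=1/s$, and then Theorem 2(ii). □

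This includes one vector with standard Gaussian amplitudes. For that signal model, message passing with independent matrix entries is predicted to stall at a sampling rate strictly above $s/n$ [12]. Corollary 1 shows that, for sign matrices and exponentially small noise, this threshold is not a barrier to polynomial-time recovery.

The noise must indeed be exponentially small here. Take $n=s^4$, $p=1$ and uniform amplitudes. By the proof above and Markov's inequality, with probability $1-o(1)$ at least half of all supports span a hyperplane containing no other column. These hyperplanes are distinct, so $N\ge\frac12s^{3s}$. For large $s$, (11) shows that every decoder as in Theorem 4 needs $\log(1/\eta)\ge s\log s$.

### B. PARTIAL FOURIER MATRICES

Prony's method recovers an $s$-sparse vector from $2s$ consecutive Fourier coefficients. For generic amplitudes and precise data, $s+1$ coefficients are enough.

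**Corollary 2:** Let $A$ consist of $s+1$ distinct rows of the unnormalized $n\times n$ Fourier matrix. Suppose that the rows are consecutive, or that $n$ is prime. Let $1\le|S|\le s$, and let $X_S$ be $(\rho,r)$-spread above $\eta$, where
$$
\|E\|_F\le\eta,\qquad\log(\rho/\eta)\ge C(1+s/r)sn^2+r^{-1}\log(1/\delta).
$$
Then Algorithm 1 finds $S$ in polynomial time with probability at least $1-\delta$.

**Proof:** For consecutive rows, any $s+1$ columns form a Vandermonde matrix with distinct nodes, up to column scaling. For prime $n$, Chebotarev's theorem states that every square submatrix of the Fourier matrix is nonsingular; see [23]. In both cases $A$ is $(s+1)$-regular. Here $q=n$, $h=1$ and $\log M=O(sn)$, so Theorems 2 and 3 apply. □

### C. FIXED SIGNALS

The randomness can be moved from the signal into an arbitrarily small modification of the sensing matrix.

**Corollary 3:** Let $A^0$ be any real $(s+1)\times n$ matrix with $n>s$ and entries in $[-1,1]$. Let $\varepsilon,\delta\in(0,1)$. There are an integer $\Lambda=O(s^2\log(n/(\varepsilon\delta)))$ and a random rational matrix $A$, with entries of $O(\Lambda)$ bits and $\max_{i,j}|A_{ij}-A^0_{ij}|\le\varepsilon$, that have the following property.

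Fix a rational $\mu>0$ and any nonzero $X$ with at most $s$ nonzero rows, each of norm at least $\mu$. With probability at least $1-\delta$ over $A$, a polynomial-time decoder finds the support of $X$ from every input $Y$ with $\|Y-AX\|_F\le\mu2^{-\Lambda}$. The decoder is given $\mu$ and the construction of $A$.

**Proof:** After decreasing $\varepsilon$ by a factor of at most two, assume that $1/\varepsilon$ is an integer. Put
$$
J=\lceil2n(s+1)/\delta\rceil,\qquad Q=2J/\varepsilon,\qquad h=Q+J.
$$
Let $\bar A_{ij}=\lfloor QA^0_{ij}\rfloor+\xi_{ij}$, where the $\xi_{ij}$ are independent and uniform on $\{1,\dots,J\}$. With $M$ as in (5) for $q=1$, put
$$
\Lambda_0=\lceil(1+s)\log(3M)+\log(2/\delta)\rceil,\qquad R=2^{\Lambda_0+1}.
$$
Independently, let $d_j=1+\varepsilon k_j/(4R)$, where the $k_j$ are independent and uniform on $\{1,\dots,R\}$. Define $A=Q^{-1}\bar A\operatorname{diag}(d)$. Its entries differ from those of $A^0$ by at most $\varepsilon/2+3\varepsilon/8<\varepsilon$.

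Let $S$ be the support of $X$, and extend it to a set $S'$ of size $s$. For $i\notin S'$, the determinant of $\bar A_{S'\cup\{i\}}$ is a nonzero polynomial of degree $s+1$ in the variables $\xi$. By the Schwartz–Zippel lemma, it vanishes with probability at most $(s+1)/J$. So $\bar A$ and $S$ satisfy the hypothesis of Theorem 2(ii) with probability at least $1-\delta/2$.

We have $AX=\bar AX'$, where $X'=Q^{-1}\operatorname{diag}(d)X$. Set $\rho=\mu\varepsilon/(16Q)$ and $\eta=\rho2^{-\Lambda_0}$. Let $|u_i|\ge1$, and condition on all $d_j$ with $j\ne i$. The event $\|u^\top X'_S\|_2\le t$ confines $d_i$ to an interval of length at most $2tQ/\mu$. For $t\ge\eta$, its probability is therefore at most
$$
\frac{8tQ}{\mu\varepsilon}+\frac1R=\frac{t+\eta}{2\rho}\le\frac t\rho.
$$
So $X'_S$ is $(\rho,1)$-spread above $\eta$, and Theorem 3 applies with failure probability $\delta/2$. The decoder runs Algorithm 1 with $\bar A$ and $\eta$. Taking $\Lambda=\Lambda_0+\lceil\log(16Q/\varepsilon)\rceil$ completes the proof. □

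### D. UNKNOWN SENSING MATRICES

Since Steps 1–3 do not use the entries of $A$, several JSR problems with different supports can reveal the matrix itself. Intersections of support subspaces are used for dictionary learning in [24]. The condition on the supports below is the singleton intersection property of [25].

**Corollary 4:** Let $A$ be an unknown $2s$-regular matrix of height at most $h$. For $l=1,\dots,L$, let $Y^l=AX^l+E^l$ satisfy (8), with supports $S_l$ of size between $1$ and $s$. Suppose that every index $i$ belongs to some support, and that the supports containing $i$ have intersection $\{i\}$. Then the columns of $A$ can be computed up to order and scaling, in polynomial time, from the data and $s,q,h,\eta$.

**Proof:** By Theorem 2, Steps 1–3 give $\mathcal N_{S_l}$, and hence $V_l=\operatorname{range}(A_{S_l})$. For $|T|,|T'|\le s$, regularity implies
$$
\operatorname{range}(A_T)\cap\operatorname{range}(A_{T'})=\operatorname{range}(A_{T\cap T'}).
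$$
It also implies that $a_i\in\operatorname{range}(A_T)$ only if $i\in T$.

Maintain a list of the column lines found so far. Call a subspace *unfinished* if it is not the sum of the listed lines that it contains. For $|T|\le s$, the space $\operatorname{range}(A_T)$ is unfinished exactly when $T$ contains an unlisted index.

Start with an unfinished space $W=V_l$. As long as some $W\cap V_k$ is unfinished and strictly smaller than $W$, replace $W$ by it. After at most $s$ replacements, we reach $W=\operatorname{range}(A_T)$ for which no replacement is possible. Choose an unlisted $i\in T$. For every $k$ with $i\in S_k$, the space $W\cap V_k$ is unfinished, so it equals $W$ and $T\subseteq S_k$. The hypothesis gives $T=\{i\}$, and we add $W$ to the list.

After $n\le Ls$ rounds, all lines are listed and no $V_l$ is unfinished. Every intermediate subspace is spanned by columns of $A$, so its reduced echelon basis has polynomial bit length. □

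## IV. CONCLUSION

For rational and cyclotomic sensing matrices, randomly perturbed amplitudes and exponentially small noise, a sparsest solution of the JSR problem can be found and certified in polynomial time with high probability. No isometry condition and no lower bound on the signal rank are needed. For $(s+1)$-regular matrices, the minimum of $s+1$ measurements is attained with a single vector.

The method does not replace hard thresholding at ordinary noise levels, and it does not cover a matrix that is known only approximately. Two questions remain open. The first is the exact precision needed by efficient decoders when $n$ is polynomial in $s$: for random sign matrices with $n=s^4$ and $p=1$, our bounds are $s\log s$ and $O(s^2\log s)$ bits. The second is whether $s+1$ measurements allow efficient recovery at rank one when both the matrix and the amplitudes are continuous Gaussian.

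## REFERENCES

[1] L. Pan and X. Zhu, "An Armijo-type hard thresholding algorithm for joint sparse recovery," *IEEE Access*, vol. 9, 2021, doi: 10.1109/ACCESS.2021.3097216.

[2] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, no. 2, pp. 227–234, 1995.

[3] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[4] J. D. Blanchard, M. Cermak, D. Hanle, and Y. Jing, "Greedy algorithms for joint sparse recovery," *IEEE Trans. Signal Process.*, vol. 62, no. 7, pp. 1694–1704, 2014.

[5] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[6] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. IEEE ICASSP*, 1996.

[7] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, pp. 1135–1146, 2012.

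[8] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, pp. 3613–3641, 2012.

[9] J. Kim, J. Wang, L. T. Nguyen, and B. Shim, "Joint sparse recovery using signal space matching pursuit," *IEEE Trans. Inf. Theory*, vol. 66, no. 8, pp. 5072–5096, 2020.

[10] J. D. Blanchard and M. E. Davies, "Recovery guarantees for rank aware pursuits," *IEEE Signal Process. Lett.*, vol. 19, no. 7, pp. 427–430, 2012.

[11] A. Dey and D. Donoho, "Optimal vector compressed sensing using James Stein shrinkage," arXiv:2505.00326, 2025.

[12] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, Art. no. 021005, 2012.

[13] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, pp. 7434–7464, 2013.

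[14] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," preprint, 2025.

[15] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," in *Proc. Adv. Neural Inf. Process. Syst.*, 2018.

[16] D. Gamarnik, E. C. Kızıldağ, and I. Zadik, "Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection," *IEEE Trans. Inf. Theory*, vol. 67, no. 12, 2021.

[17] J. J. Metzner and E. J. Kapturowski, "A general decoding technique applicable to replicated file disagreement location and concatenated code decoding," *IEEE Trans. Inf. Theory*, vol. 36, no. 4, pp. 911–917, 1990.

[18] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, pp. 515–534, 1982.

[19] J. Håstad, B. Just, J. C. Lagarias, and C. P. Schnorr, "Polynomial time algorithms for finding integer relations among real numbers," *SIAM J. Comput.*, vol. 18, no. 5, pp. 859–881, 1989.

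[20] P. Nguyen and J. Stern, "The hardness of the hidden subset sum problem and its cryptographic implications," in *Proc. CRYPTO*, 1999.

[21] S. Sarvotham, D. Baron, and R. G. Baraniuk, "Sudocodes: Fast measurement and reconstruction of sparse signals," in *Proc. IEEE ISIT*, 2006.

[22] K. Tikhomirov, "Singularity of random Bernoulli matrices," *Ann. of Math.*, vol. 191, no. 2, pp. 593–634, 2020.

[23] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, vol. 12, no. 1, pp. 121–127, 2005.

[24] A. Novikov and S. White, "Dictionary learning for the almost-linear sparsity regime," in *Proc. Algorithmic Learning Theory*, 2023.

[25] C. J. Garfinkle and C. J. Hillar, "On the uniqueness and stability of dictionaries for sparse representation of noisy signals," *IEEE Trans. Signal Process.*, vol. 67, no. 23, 2019.
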